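\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tPhi}{\widetilde{\Phi}}
\newcommand{\NEgap}{\textup{\texttt{NE-gap}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Convergence Rates of Softmax Gradient Play\\
in Markov Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax gradient play and natural gradient play, with or without a $\log$-barrier, find approximate Nash equilibria of Markov potential games at rates established by Zhang, Mei, Dai, Schuurmans and Li. The known proofs track how each agent's update perturbs the quantities seen by the other agents. In this paper we replace these estimates by one inequality: the Hessian of a discounted return is dominated by a multiple of the Fisher information matrix. All four rates then follow from Taylor's formula. The proof covers the original step sizes and also larger ones, which improve the dependence on the number of agents and remove it for unregularized natural gradient play. We also shorten the proof of asymptotic convergence. A three-agent example shows that the trajectory dependent constant in the original bound for gradient play can be zero.
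\end{abstract}

\section{Introduction}

In a Markov potential game (MPG), one function records the gain of every unilateral change of policy. Agents who follow their own gradients therefore climb a common landscape, and a convergence rate follows once the height gained in one step is bounded from below. The obstacle is that the agents move simultaneously, each along a direction computed as if the others stood still.

For softmax policies, Fox et al.~\cite{fox} studied the asymptotic convergence of natural gradient play. Zhang, Mei, Dai, Schuurmans and Li~\cite{zhang}, building on the single-agent theory of \cite{agarwal,mei}, proved the four finite time bounds in Table~\ref{tab}; see also \cite{chen} for gradient play. Their most demanding result, \cite[Theorem~7]{zhang}, treats natural gradient play with a $\log$-barrier. Its proof updates the agents one at a time, splits the change of potential into four parts, and controls these with perturbation bounds for $Q$-functions and visitation distributions.

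Later work refines this method. For unregularized natural gradient play with $n$ agents, Sun et al.~\cite{sun} and Alatur et al.~\cite{alatur} reduce a factor $n$ to $\sqrt n$ by estimating the cross terms more sharply. Before them, Cen et al.~\cite{cen} had obtained the factor $\min\{\sqrt n,\phi_{\max}\}$ for one-shot games with entropy regularization. Sahitaj et al.~\cite{sahitaj} carry the $\log$-barrier argument of \cite{zhang} over to performative games. We know of no earlier simplification of that argument.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{|c|c|c|}
\hline
Algorithm & Step sizes of \cite{zhang} & Largest steps allowed here\\
\hline
Gradient play
& $\dfrac{n\,m\Delta M^2}{(1-\gamma)^4c^2\epsilon^2}$
& $\dfrac{\sqrt n\,m\Delta M^2}{(1-\gamma)^3c^2\epsilon^2}$\\
\hline
Natural gradient play
& $\dfrac{n\,\Delta^2M}{(1-\gamma)^3c\,\epsilon^2}$
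& $\dfrac{\Delta^2M}{(1-\gamma)^3c\,\epsilon^2}$\\
\hline
Gradient play + $\log$-barrier
& $\dfrac{n\,m^2\Delta M^2}{(1-\gamma)^4\epsilon^2}$
& $\dfrac{\sqrt n\,m^2\Delta M^2}{(1-\gamma)^3\epsilon^2}$\\
\hline
Natural gradient play + $\log$-barrier
& $\dfrac{n\,m\Delta M^2}{(1-\gamma)^4\epsilon^2}$
& $\dfrac{\sqrt n\,m\Delta M^2}{(1-\gamma)^3\epsilon^2}$\\
\hline
\end{tabular}
\caption{Iterations that suffice to find an $\epsilon$-Nash equilibrium, up to absolute constants. The middle column is the main result of \cite{zhang}; both columns are proved here. We write $m=\max_i|\cA_i|$ and $\Delta=\phi_{\max}-\phi_{\min}$. For $M$ and $c$ see Assumption~\ref{assump} and \eqref{eq:c}.}
\label{tab}
\end{table}

\textbf{Our contribution:}
We prove all four theorems of \cite{zhang} (Theorems 4--7 there) by a shorter argument, with three ingredients.
\begin{itemize}
\item We move all agents together along a line in parameter space and differentiate the probability of a trajectory twice (Lemma~\ref{lem:fisher}). With Taylor's formula, this replaces the ascent, smoothness and perturbation estimates numbered 20, 26, 27 and 29--37 in \cite{zhang}.
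\item Regularized natural gradient play stays away from the boundary because each action probability satisfies one linear recursive inequality, \eqref{eq:floor}.
\item Gradient play cannot converge to a non-equilibrium because of one monotone quantity. This replaces the case analysis in statements 15--19 of \cite{zhang}.
\end{itemize}
The only results we import are the performance difference lemma and the policy gradient theorem. The elementary last steps, which turn ascent into a bound on the Nash gap, follow \cite{zhang} and are proved again in full.

\section{Problem settings}\label{sec:setting}

A stochastic game has $n$ agents, a finite state space $\cS$, finite action sets $\cA_i$, a transition kernel, rewards $r_i(s,a)\in[0,1]$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho$. Put $H:=1/(1-\gamma)$ and $m:=\max_i|\cA_i|$. Policies are products $\pi(a|s)=\prod_i\pi_i(a_i|s)$. The softmax policy with parameter $\theta$ has $\pi_i(a_i|s)\propto\exp(\theta_{s,a_i})$, and we use $\theta$ and its policy interchangeably as arguments.

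For any stage reward $h(s,a)$, let
\[
J_h(\pi):=\bE\sum_{k\ge0}\gamma^kh(s(k),a(k)),\qquad
d_\pi(s):=(1-\gamma)\sum_{k\ge0}\gamma^k\Pr(s(k)=s),
\]
where $s(0)\sim\rho$ and actions follow $\pi$. Let $Q_h^\pi(s,a)$ be the same return started from $(s,a)$, and $A_h^\pi(s,a):=Q_h^\pi(s,a)-\bE_{a'\sim\pi(\cdot|s)}Q_h^\pi(s,a')$. For $h=r_i$ we write $J_i,Q_i,A_i$.

\begin{definition}
Let $\NEgap(\pi):=\max_i\sup_{\pi_i'}J_i(\pi_i',\pi_{-i})-J_i(\pi)$. A policy is a Nash equilibrium (NE) if its gap is zero, and an $\epsilon$-NE if its gap is at most $\epsilon$.
\end{definition}

\begin{definition}
The game is an MPG if there is a stage reward $\phi$, with values in $[\phi_{\min},\phi_{\max}]$, such that for each $i$ and each initial state the difference between the returns of $r_i$ and $\phi$ does not depend on $\pi_i$. We write $\Phi:=J_\phi$ and $\Delta:=\phi_{\max}-\phi_{\min}$.
\end{definition}

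\begin{assumption}\label{assump}
$M:=\sup_\theta\max_s1/d_\theta(s)$ is finite.
\end{assumption}

Throughout, the game is an MPG satisfying Assumption~\ref{assump}. We take $\Delta>0$ and $0<\epsilon\le H$, since for $\Delta=0$ or $\epsilon>H$ every policy is an $\epsilon$-NE.

A vector $u$ indexed like $\theta$ consists of \emph{blocks} $u_{i,s}:\cA_i\to\mathbb R$. The mean $\bE_\theta$ and variance $\Var_\theta$ of a block are taken under $\pi_{i,s}:=\pi_i(\cdot|s)$, and $\osc$ denotes its maximum minus its minimum. The scaled averaged advantage is the vector
\[
g_{i,s}(a_i):=H\,\bE_{a_{-i}\sim\pi_{-i}(\cdot|s)}A_i^\pi(s,a_i,a_{-i}).
\]
Both $g$ and $d_\pi$ are continuous on the compact set of all policies.

The performance difference lemma \cite{kakade} and the policy gradient theorem \cite{sutton} state that, for every $h$,
\begin{align}
J_h(\pi')-J_h(\pi)&=H\sum_sd_{\pi'}(s)\,\bE_{a\sim\pi'(\cdot|s)}A_h^\pi(s,a),\label{eq:pdl}\\
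\partial J_h/\partial\theta_{s,a_i}&=H\,d_\theta(s)\,\pi_{i,s}(a_i)\,\bE_{a_{-i}\sim\pi_{-i}(\cdot|s)}A_h^\theta(s,a_i,a_{-i}).\label{eq:pg}
\end{align}
Since $\nabla_{\theta_i}J_i=\nabla_{\theta_i}\Phi$, formula \eqref{eq:pg} shows that $A_i$ may be replaced by $A_\phi$ in the definition of $g$. Hence
\begin{equation}\label{eq:g}
\bE_\theta\,g_{i,s}=0,\qquad \max|g_{i,s}|\le\osc g_{i,s}\le H^2\min\{1,\Delta\}.
\end{equation}
Applying \eqref{eq:pdl} to a unilateral deviation gives
\begin{equation}\label{eq:gap}
\NEgap(\pi)\le\max_{i,s,a_i}g_{i,s}(a_i).
\end{equation}

\paragraph{The algorithms.}
For $\lambda\ge0$, agent $i$ maximizes $\widetilde J_i:=J_i+\lambda\sum_{s,a_i}\log\pi_{i,s}(a_i)$. The matching potential is $\tPhi:=\Phi+\lambda\sum_{i,s,a_i}\log\pi_{i,s}(a_i)$. With entrywise operations, block $(i,s)$ of both $\nabla\widetilde J_i$ and $\nabla\tPhi$ equals
\begin{equation}\label{eq:f}
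d_\theta(s)\,\pi_{i,s}f_{i,s},\qquad\text{where}\quad
f_{i,s}:=g_{i,s}+\frac{\lambda}{d_\theta(s)}\Big(\frac1{\pi_{i,s}}-|\cA_i|\Big),\quad\bE_\theta f_{i,s}=0 .
\end{equation}
The agents' Fisher information matrices together form a block diagonal matrix $F(\theta)$ with blocks $d_\theta(s)(\diag\pi_{i,s}-\pi_{i,s}\pi_{i,s}^\top)$. Thus
\[
\|u\|_\theta^2:=u^\top F(\theta)u=\sum_{i,s}d_\theta(s)\Var_\theta(u_{i,s}).
\]
By \eqref{eq:f}, $Ff=\nabla\tPhi$. So the natural gradient $F^\dagger\nabla\tPhi$ differs from $f$ by an element of $\ker F$, which is constant on each block and does not affect the policy. The two algorithms, with step size $\eta>0$, are therefore
\begin{align}
\textit{Gradient play:}\qquad&\theta^{(t+1)}=\theta^{(t)}+\eta\nabla\tPhi(\theta^{(t)}),\label{eq:GP}\\
\textit{Natural gradient play:}\qquad&\theta^{(t+1)}=\theta^{(t)}+\eta f^{(t)}.\label{eq:NGP}
\end{align}
The barrier is largest at the uniform policy, so the total ascent satisfies
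\begin{equation}\label{eq:budget}
\tPhi(\theta^{(T)})-\tPhi(\theta^{(0)})\le\Delta H\qquad\text{if $\lambda=0$ or $\theta^{(0)}=\mathbf 0$.}
\end{equation}

\section{Relationship between curvature and Fisher information}

The analysis rests on the following inequality, which does not use the potential structure.

\begin{lemma}[Proof in Appendix~\ref{app:lemmas}]\label{lem:fisher}
If $h$ takes values in an interval of length $R$, then for all $\theta$ and $u$,
\[
|u^\top\nabla^2J_h(\theta)\,u|\le RH^2\|u\|_\theta^2 .
\]
\end{lemma}

The left side contains every interaction between agents and between states. The right side is a sum over single blocks, with no factor depending on $n$. Bounding the Hessian through likelihood ratios is a known route to Euclidean smoothness \cite{papini,yuan}, and the order $H^2$ appears in \cite{yuan}. We keep the Fisher form on the right side, which is what makes the bound useful for natural gradients.

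Call $u$ \emph{short} if $\osc u_{i,s}\le\frac12$ for all $i,s$, and set
\[
L:=H^2\min\{\sqrt n,\Delta\},\qquad\beta:=L+\lambda m .
\]

\begin{lemma}[Sufficient ascent; proof in Appendix~\ref{app:lemmas}]\label{lem:ascent}
Inequality \eqref{eq:a} holds for every $u$, and \eqref{eq:b}, \eqref{eq:state} hold for every short $u$:
\begin{align}
\tPhi(\theta+u)-\tPhi(\theta)&\ge\langle\nabla\tPhi(\theta),u\rangle-\tfrac\beta2\|u\|_2^2,\label{eq:a}\\
\tPhi(\theta+u)-\tPhi(\theta)&\ge\langle\nabla\tPhi(\theta),u\rangle-\beta\sum_{i,s}\Var_\theta(u_{i,s}),\label{eq:b}\\
\Phi(\theta+u)-\Phi(\theta)&\ge\sum_{i,s}d_{\theta+u}(s)\Big(\bE_\theta[g_{i,s}u_{i,s}]-\Delta H^2\Var_\theta(u_{i,s})\Big).\label{eq:state}
\end{align}
\end{lemma}

\section{Unregularized gradient play}\label{sec:unreg}

In this section $\lambda=0$, so $f=g$. The initial parameter is arbitrary, and
\begin{equation}\label{eq:steps}
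\eta\le\frac1L\quad\text{for gradient play},\qquad
\eta\le\frac1{2\Delta H^2}\quad\text{for natural gradient play}.
\end{equation}
These ranges contain the respective step sizes $1/(6nH^3)$ and $1/(2n\Delta H^2)$ of \cite{zhang}.

\paragraph{Asymptotic convergence.}
A policy, possibly on the boundary, is \emph{stationary} if $\pi_{i,s}g_{i,s}=0$ for all $i,s$. Convergence refers to policies, since parameters may diverge.

\begin{theorem}[{\cite[Theorem 4]{zhang}}; proof in Appendix~\ref{app:asym}]\label{thm:asym}
If the stationary policies are isolated, then under \eqref{eq:steps} the policies $\pi^{(t)}$ of either algorithm converge to a NE.
\end{theorem}

\subsection{Finite time convergence rate}

Call an action \emph{greedy} if it maximizes $g_{i,s}$, and define
\begin{equation}\label{eq:c}
c(\theta):=\min_{i,s}\sum_{a_i\text{ greedy}}\pi_{i,s}(a_i),\qquad
c_T:=\min_{t<T}c(\theta^{(t)}),\qquad c:=\inf_tc(\theta^{(t)}).
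\end{equation}
Then $c_T>0$ and $c_T\ge c$.

\begin{theorem}[Proof in Appendix~\ref{app:unreg}]\label{thm:unreg}
Under \eqref{eq:steps}, for every $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\NEgap(\theta^{(t)})^2\le
\begin{cases}
\dfrac{2mM^2\Delta H}{\eta\,c_T^2\,T}&\text{for gradient play},\\[3mm]
\dfrac{2M\Delta H}{\eta\,c_T\,T}&\text{for natural gradient play}.
\end{cases}
\]
\end{theorem}

At the step sizes of \cite{zhang}, these bounds are at most $12nm\Delta M^2H^4/(c^2T)$ and $4n\Delta^2MH^3/(cT)$. This is \cite[Theorem~5]{zhang}.

\medskip\noindent\textbf{Discussion on $c$:}
Theorem~\ref{thm:unreg} does not need isolated stationary policies. In \cite[(11)]{zhang} that hypothesis is used to assert $c>0$, by passing to the limit in $c(\theta^{(t)})$. The assertion is correct when the limiting NE gives positive probability to all its greedy actions, because actions that are greedy at late times are greedy in the limit. However, $c(\cdot)$ is discontinuous at ties, and Section~\ref{sec:example} shows that $c=0$ can occur. This is why we state the bounds with $c_T$.

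\section{Gradient play with $\log$-barrier regularization}

We now take $\lambda>0$, which removes $c$ from the bounds.

\subsection{Gradient play}

\begin{theorem}[Proof in Appendix~\ref{app:reg}]\label{thm:regGP}
Let $\lambda=\epsilon/(mM)$, $\eta\le1/\beta$ and $\theta^{(0)}=\mathbf0$. If $T\ge2m^2M^2\Delta H/(\eta\epsilon^2)$, then gradient play \eqref{eq:GP} satisfies $\min_{t<T}\NEgap(\theta^{(t)})\le\epsilon$.
\end{theorem}

The step size of \cite[Theorem~6]{zhang} has $1/\eta=6nH^3+2\lambda m$, which lies between $\beta$ and $8nH^3$. So that theorem follows.

\subsection{Natural gradient play}

\begin{theorem}[Proof in Appendix~\ref{app:reg}]\label{thm:regNGP}
Let $K:=H^2+\lambda mM$ and $\eta\le1/(6KM+2LM)$. Let $\theta^{(0)}=\mathbf0$, or more generally let all initial action probabilities be at least $\lambda/(2K)$. Then natural gradient play \eqref{eq:NGP} never decreases $\tPhi$, and for every $T\ge1$,
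\[
\frac1T\sum_{t=0}^{T-1}\NEgap(\theta^{(t)})\le\frac{\tPhi(\theta^{(T)})-\tPhi(\theta^{(0)})}{2\eta\lambda T}+\lambda mM .
\]
For $\theta^{(0)}=\mathbf0$ and $\lambda=\epsilon/(2mM)$, the right side is at most $\epsilon$ once $T\ge2mM\Delta H/(\eta\epsilon^2)$.
\end{theorem}

The step size of \cite[Theorem~7]{zhang} has $1/\eta=16KM+12nMH^3$, which is admissible. We obtain the inequality of that theorem with the constant $\frac12$ in place of $9$. For $\lambda=\epsilon/(2mM)$ this step size has $1/\eta\le36nMH^3$, so $72nm\Delta M^2H^4/\epsilon^2$ iterations suffice, which is the order claimed there.

\begin{remark}[\textbf{Proof sketch and novelty}]
In one step, an action loses at most a fraction $2\eta K$ of its probability, while the barrier adds $\eta\lambda$ to it. So probabilities stay above $\lambda/(2K)$, every step is short, and \eqref{eq:b} gives the ascent directly in terms of $f$. The plan of combining a probability floor with sufficient ascent is that of \cite{zhang}; the proofs of both parts are different.
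\end{remark}

\begin{remark}[\textbf{Initialization}]
The proof in \cite{zhang} also uses $\theta^{(0)}=\mathbf0$ for both claims, through its Lemma~24. Some such condition is necessary. With one agent, one state and $\pi^{(0)}=(p,1-p)$, the first step has size of order $1/p$, and $\tPhi(\theta^{(1)})-\tPhi(\theta^{(0)})\to-\infty$ as $p\to0$.
\end{remark}

\section{An illustrative example}\label{sec:example}

This example concerns only the constant $c$; none of the theorems depends on it. Take one state, $\gamma=0$ and three agents. Agent 1 chooses $k\in\{1,2,3,4\}$, and agents 2 and 3 choose $x_2,x_3\in\{-1,1\}$. All receive $\phi=(r+3)/4\in[0,1]$, where
\[
r=-x_2x_3+b_k,\qquad(b_1,b_2,b_3,b_4)=\Big(\frac{x_2+x_3+x_2x_3}{4},\ 0,\ -1,\ -2\Big).
\]

\begin{proposition}[Proof in Appendix~\ref{app:example}]\label{prop:example}
This game has finitely many stationary policies. From a suitable $\theta^{(0)}$, unregularized gradient play with any $\eta\le1$ has $c(\theta^{(t)})\to0$.
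\end{proposition}

Along this trajectory, action 1 is always agent 1's only greedy action. Its lead vanishes so quickly that action 2 takes all the probability.

\section{Discussions and conclusions}

The four rates of \cite{zhang} come from one comparison between curvature and Fisher information, and the larger step sizes in Table~\ref{tab} need no further work. As in \cite{zhang}, we assume exact gradients, and we use isolated stationary policies for convergence of the last iterate. We do not know whether $c$ can also vanish for natural gradient play under that hypothesis.

\begin{thebibliography}{99}\small
\bibitem{agarwal} A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. arXiv:1908.00261.
\bibitem{alatur} P.~Alatur, A.~Barakat, and N.~He. Independent policy mirror descent for Markov potential games: Scaling to large number of players. arXiv:2408.08075.
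\bibitem{bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 2010.
\bibitem{cen} S.~Cen, F.~Chen, and Y.~Chi. Independent natural policy gradient methods for potential games: Finite-time global convergence with entropy regularization. arXiv:2204.05466.
\bibitem{chen} D.~Chen, Q.~Zhang, and T.~T. Doan. Convergence and price of anarchy guarantees of the softmax policy gradient in Markov potential games. arXiv:2206.07642.
\bibitem{fox} R.~Fox, S.~McAleer, W.~Overman, and I.~Panageas. Independent natural policy gradient always converges in Markov potential games. arXiv:2110.10614.
\bibitem{kakade} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{lattimore} T.~Lattimore. A diffusion analysis of policy gradient for stochastic bandits. arXiv:2603.10219.
\bibitem{mei} J.~Mei, C.~Xiao, C.~Szepesv\'ari, and D.~Schuurmans. On the global convergence rates of softmax policy gradient methods. arXiv:2005.06392.
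\bibitem{papini} M.~Papini, M.~Pirotta, and M.~Restelli. Smoothing policies and safe policy gradients. arXiv:1905.03231.
\bibitem{sahitaj} R.~Sahitaj, P.~Sasnauskas, Y.~Yal{\i}n, D.~Mandal, and G.~Radanovi\'c. Independent learning in performative Markov potential games. arXiv:2504.20593.
\bibitem{sun} Y.~Sun, T.~Liu, R.~Zhou, P.~R. Kumar, and S.~Shahrampour. Provably fast convergence of independent natural policy gradient for Markov potential games. arXiv:2310.09727.
\bibitem{sutton} R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour. Policy gradient methods for reinforcement learning with function approximation. \emph{NIPS}, 1999.
\bibitem{yuan} R.~Yuan, R.~M. Gower, and A.~Lazaric. A general sample complexity analysis of vanilla policy gradient. arXiv:2107.11433.
\bibitem{zhang} R.~Zhang, J.~Mei, B.~Dai, D.~Schuurmans, and N.~Li. On the global convergence rates of decentralized softmax gradient play in Markov potential games. \emph{NeurIPS}, 2022. arXiv:2202.00872.
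\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:fisher} and Lemma \ref{lem:ascent}}\label{app:lemmas}

Primes denote derivatives in $\tau$ along the line $\theta+\tau u$. Differentiating the softmax twice gives, for every action $a_i$,
\begin{equation}\label{eq:logsoftmax}
(\log\pi_{i,s}(a_i))''=-\Var_{\theta+\tau u}(u_{i,s}).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:fisher}]
After adding a constant to $h$, assume $0\le h\le R$. Let $p$ be the probability of a feasible trajectory $(s(0),a(0),\dots,s(k),a(k))$. Only its policy factors depend on $\tau$. So at $\tau=0$, by \eqref{eq:logsoftmax},
\[
p''=p\,(X_k^2-Y_k),\qquad X_k:=(\log p)',\qquad
Y_k:=-(\log p)''=\sum_{l\le k}\sum_i\Var_\theta(u_{i,s(l)})\ge0 .
\]
The probabilities sum to one for every $\tau$, which gives the classical information identity $\bE X_k^2=\bE Y_k$. Writing $h_k=h(s(k),a(k))$, we see that
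\[
(\bE h_k)''=\bE[h_kX_k^2]-\bE[h_kY_k]
\]
is a difference of two numbers in $[0,R\,\bE Y_k]$. Since $X_k$ and $Y_k$ are $O(k+1)$ uniformly in $\theta$, the series $J_h=\sum_k\gamma^k\bE h_k$ may be differentiated twice term by term. Thus
\[
|J_h''|\le R\sum_k\gamma^k\,\bE Y_k
=RH\sum_l\gamma^l\,\bE\sum_i\Var_\theta(u_{i,s(l)})=RH^2\|u\|_\theta^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ascent}]
Lemma~\ref{lem:fisher} with $h=\phi$ gives $|u^\top\nabla^2\Phi\,u|\le\Delta H^2\|u\|_\theta^2$. With $h=r_i$ and polarization, it gives $|v^\top\nabla^2J_i\,u|\le H^2\|v\|_\theta\|u\|_\theta$. Let $u^i$ be $u$ with the blocks of all agents other than $i$ set to zero. Because $\nabla_{\theta_i}\Phi=\nabla_{\theta_i}J_i$ identically,
\[
|u^\top\nabla^2\Phi\,u|=\Big|\sum_i(u^i)^\top\nabla^2J_i\,u\Big|
\le H^2\|u\|_\theta\sum_i\|u^i\|_\theta\le\sqrt nH^2\|u\|_\theta^2 .
\]
So $|u^\top\nabla^2\Phi\,u|\le L\|u\|_\theta^2$ at every $\theta$. Using $d_\theta\le1$, and \eqref{eq:logsoftmax} for the barrier, we get
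\begin{equation}\label{eq:curv}
\tPhi''\ge-\beta\sum_{i,s}\Var_{\theta+\tau u}(u_{i,s}).
\end{equation}
The sum is at most $\|u\|_2^2$, so Taylor's formula gives \eqref{eq:a}.

Now let $u$ be short and $0\le\tau\le1$. Passing from $\theta$ to $\theta+\tau u$ multiplies each $\pi_{i,s}(a_i)$ by at most $e^{1/2}<2$. This gives a comparison of self-concordance type (cf.~\cite{bach}):
\begin{equation}\label{eq:var}
\Var_{\theta+\tau u}(u_{i,s})\le\bE_{\theta+\tau u}\big[(u_{i,s}-\bE_\theta u_{i,s})^2\big]\le2\Var_\theta(u_{i,s}).
\end{equation}
Taylor's formula with \eqref{eq:curv} and \eqref{eq:var} gives \eqref{eq:b}.

Finally, \eqref{eq:pdl} says that $\Phi(\theta+u)-\Phi(\theta)=\sum_sd_{\theta+u}(s)\psi_s(1)$, where
\[
\psi_s(\tau):=\bE_{a\sim\pi_{\theta+\tau u}(\cdot|s)}\big[HA_\phi^\theta(s,a)\big],\qquad
\psi_s(0)=0,\qquad\psi_s'(0)=\sum_i\bE_\theta[g_{i,s}u_{i,s}].
\]
The function $\psi_s$ is the return of a one-state game with discount factor $0$, whose fixed reward $HA_\phi^\theta(s,\cdot)$ lies in an interval of length $\Delta H^2$. Lemma~\ref{lem:fisher} for that game and \eqref{eq:var} give $\psi_s''\ge-2\Delta H^2\sum_i\Var_\theta(u_{i,s})$ on $[0,1]$. Taylor's formula gives \eqref{eq:state}.
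\end{proof}

\section{Proof of Theorem \ref{thm:asym}}\label{app:asym}

For gradient play, apply \eqref{eq:a} to $u=\eta\nabla\Phi$. For natural gradient play, apply \eqref{eq:state} to $u=\eta g$, which is short by \eqref{eq:g} and \eqref{eq:steps}. Using \eqref{eq:steps} and then $d\ge1/M$, we obtain
\begin{equation}\label{eq:gain}
\Phi(\theta^{(t+1)})-\Phi(\theta^{(t)})\ge
\begin{cases}
\dfrac{\eta}{2M^2}\displaystyle\sum_{i,s,a_i}\pi^{(t)}_{i,s}(a_i)^2\,g^{(t)}_{i,s}(a_i)^2&\text{for gradient play},\\[4mm]
\dfrac{\eta}{2M}\displaystyle\sum_{i,s,a_i}\pi^{(t)}_{i,s}(a_i)\,g^{(t)}_{i,s}(a_i)^2&\text{for natural gradient play}.
\end{cases}
\end{equation}
This inequality does not use the isolation hypothesis.

\emph{The policies converge.}
By \eqref{eq:budget}, the right side of \eqref{eq:gain} tends to zero, so every limit point of $\pi^{(t)}$ is stationary. Each update is a continuous map on the compact set of policies and fixes the stationary ones. Hence $\pi^{(t+1)}-\pi^{(t)}\to0$. The stationary set is compact and discrete, so it is finite. A bounded sequence with vanishing steps and finitely many limit points converges; call the limit $\pi^{(\infty)}$.

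\emph{The limit is a NE.}
Otherwise, by \eqref{eq:gap}, some block contains an action $a$ with $g^{(\infty)}(a)>0$. Fix this block and drop its indices. Stationarity gives $\pi^{(\infty)}(a)=0$.

For natural gradient play, $g^{(\infty)}$ vanishes on the support of $\pi^{(\infty)}$, so the normalizer $\sum_b\pi^{(t)}(b)e^{\eta g^{(t)}(b)}$ tends to $1$. Then $\pi^{(t+1)}(a)/\pi^{(t)}(a)\to e^{\eta g^{(\infty)}(a)}>1$, contradicting $\pi^{(t)}(a)\to0$.

For gradient play, choose $\delta>0$ with $g^{(t)}(a)\ge\delta$ for large $t$. By \eqref{eq:g}, $|g|\le L$, so each parameter moves by at most $\eta L\le1$ per step. The mean value theorem gives, for every action $b$ and some $|\zeta|\le1$ depending on $b$ and $t$,
\[
e^{-\theta_b^{(t+1)}}-e^{-\theta_b^{(t)}}=-e^{\zeta}\alpha_t\,g^{(t)}(b),\qquad
\alpha_t:=\frac{\eta\,d^{(t)}(s)}{\sum_{b'}\exp\theta_{b'}^{(t)}} .
\]
This increment is at most $eL\alpha_t$. For $b=a$ and large $t$ it is at most $-\delta\alpha_t/e$. Therefore
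\[
e^{-\theta_b^{(t)}}+\frac{e^2L}{\delta}\,e^{-\theta_a^{(t)}}
\]
is eventually nonincreasing, and every $\theta_b^{(t)}$ is bounded below. The sum $\sum_b\theta_b^{(t)}$ is constant because $\bE_\theta g=0$, so all parameters of the block are bounded. This contradicts $\pi^{(\infty)}(a)=0$.\qed

\begin{remark}
The conserved sum is also used in \cite{agarwal,zhang}. Lattimore~\cite{lattimore} uses $e^{-\theta_b}$ to bound the parameters of a bandit policy from below over a finite horizon. Here the decrease of $e^{-\theta_a}$ pays for its growth, which makes the bound uniform in time.
\end{remark}

\section{Proof of Theorem \ref{thm:unreg}}\label{app:unreg}

Fix $t<T$. In \eqref{eq:gain}, keep only the greedy actions of a block that contains the largest entry of $g^{(t)}$. On these actions $g^{(t)}\ge\NEgap(\theta^{(t)})$, by \eqref{eq:gap}. Their probabilities sum to at least $c_T$, so the squares of their probabilities sum to at least $c_T^2/m$. The gain in \eqref{eq:gain} is therefore at least
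\[
\frac{\eta c_T^2}{2mM^2}\NEgap(\theta^{(t)})^2\qquad\text{or}\qquad\frac{\eta c_T}{2M}\NEgap(\theta^{(t)})^2,
\]
respectively. Sum over $t<T$ and use \eqref{eq:budget}.\qed

\section{Proofs for $\log$-barrier regularization}\label{app:reg}

\subsection{Proof of Theorem \ref{thm:regGP}}

Suppose $\NEgap(\theta)>\epsilon=\lambda mM$. By \eqref{eq:gap}, some $g_{i,s}(a_i)$ exceeds $\lambda mM$. The corresponding entry of $\nabla\tPhi$ is
\[
\lambda+\pi_{i,s}(a_i)\big(d_\theta(s)g_{i,s}(a_i)-\lambda|\cA_i|\big)>\lambda .
\]
By \eqref{eq:a}, the step from $\theta$ raises $\tPhi$ by at least $\frac\eta2\|\nabla\tPhi\|_2^2>\eta\lambda^2/2$. If this happened for all $t<T$, the total ascent would exceed $T\eta\lambda^2/2\ge\Delta H$, contradicting \eqref{eq:budget}.\qed

\subsection{Proof of Theorem \ref{thm:regNGP}}

\emph{Every step is short.}
We show by induction that all action probabilities are at least $\lambda/(2K)$. The uniform policy satisfies this because $K\ge\lambda m$. Assume it at time $t$, fix a block $(i,s)$ and drop the indices. Up to an additive constant, the step $\eta f$ equals
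\[
w:=\eta\Big(g-\min g+\frac{\lambda}{d\,\pi}\Big).
\]
By \eqref{eq:g}, $1/M\le d\le1$ and the induction hypothesis,
\[
\frac{\eta\lambda}{\pi}\le w\le\eta(H^2+2KM)\le3\eta KM\le\frac12,\qquad
\bE_\theta w\le\eta(H^2+\lambda mM)=\eta K .
\]
So the step is short, and $\bE_\theta e^w\le1+2\bE_\theta w\le e^{2\eta K}$. The new probabilities satisfy
\begin{equation}\label{eq:floor}
\pi^+=\frac{\pi e^w}{\bE_\theta e^w}\ge\pi\,(1+w-2\eta K)\ge(1-2\eta K)\,\pi+\eta\lambda\ge\frac{\lambda}{2K},
\end{equation}
where we used $e^x\ge1+x$ and $2\eta K\le1$. This completes the induction.

\emph{Ascent.}
Let $\cE_t:=\sum_{i,s}d_\theta(s)\,\bE_\theta[f_{i,s}^2]$ at $\theta=\theta^{(t)}$. Apply \eqref{eq:b} to $u=\eta f$. By \eqref{eq:f}, $d\ge1/M$ and $\eta\beta M\le\eta(L+K)M\le\frac12$,
\begin{equation}\label{eq:regascent}
\tPhi(\theta^{(t+1)})-\tPhi(\theta^{(t)})\ge\eta\cE_t-\beta\eta^2M\cE_t\ge\frac\eta2\,\cE_t .
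\end{equation}

\emph{The gap.}
As in \cite[Lemma~28]{zhang}, write an entry of $f$ as $x+y$, with $x=g-\lambda|\cA_i|/d$ and $y=\lambda/(d\pi)$. Then
\[
\cE_t\ge d\pi(x+y)^2\ge4d\pi xy=4\lambda x\ge4\lambda(g-\lambda mM).
\]
Choose the entry where $g$ is largest. By \eqref{eq:gap} and \eqref{eq:regascent},
\[
\NEgap(\theta^{(t)})\le\frac{\cE_t}{4\lambda}+\lambda mM
\le\frac{\tPhi(\theta^{(t+1)})-\tPhi(\theta^{(t)})}{2\eta\lambda}+\lambda mM .
\]
Averaging over $t<T$ proves the inequality of the theorem. The last claim follows from \eqref{eq:budget}.\qed

\section{Proof of Proposition \ref{prop:example}}\label{app:example}

Here $L=1$, so $\nabla\Phi(\theta^{(t)})\to0$ by \eqref{eq:gain}. Below we compute with the reward $r$ and rename the effective step size $\eta/4$ as $\eta$. Let $p_k$ be agent 1's probabilities and $z_j:=\bE x_j$. Up to a common constant, agent 1's action values are $B,0,-1,-2$, where $B:=(z_2+z_3+z_2z_3)/4\ge-\frac14$.

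\emph{Stationary policies.}
Put $q:=p_1/(4-p_1)\in[0,\frac13]$. Agent 2 is stationary exactly when $z_2=\pm1$ or $z_3=q$, and symmetrically for agent 3. So either $z_2,z_3\in\{-1,1\}$ or $z_2=z_3=q$. In both cases $p_1>0$ implies $B\ne0$. Agent 1 can mix only actions of equal value, which would require $p_1>0$ and $B=0$. So agent 1 is deterministic, and there are $4\cdot5$ stationary policies.

\emph{An invariant region.}
Give agents 2 and 3 the same parameters $(\xi,-\xi)$ for the actions $(1,-1)$. This form is preserved, and $z_2=z_3=z:=\tanh\xi$. Put $y_k:=p_k/p_2$ and $v:=p_3+2p_4$. For a small absolute constant $\delta$, consider the region
\[
0<\xi\le y_1,\qquad y_3,y_4\le\delta,\qquad y_1^2\le\delta\sqrt{y_3y_4}.
\]
It contains the point $\xi=y_1=y_3=y_4=\delta$, where we start. In the region, $y_1\le\delta$, $v=O(\delta)$, $0<B\le y_1$ and $p_1B\le y_1^2\le\delta v$. Agent 1's mean action value is $p_1B-v$. So its parameter increments $u_k$, which sum to zero, satisfy
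\[
u_1=O(\delta)\,\eta v,\qquad u_2=(1+O(\delta))\,\eta v,\qquad u_3,u_4<0,
\]
with absolute implied constants. Hence $y_3$ and $y_4$ decrease, and $\log(y_1^2/\sqrt{y_3y_4})$ changes by $(5u_1-u_2)/2<0$. Moreover $y_1^+=(1+O(\delta)\eta)\,y_1$, while
\[
\xi^+=\xi+\frac\eta2(1-z^2)\Big(\frac{p_1(1+z)}4-z\Big)
=\Big(1-\frac\eta2\Big)\xi+\Big(\frac18+O(\delta)\Big)\eta\,y_1 .
\]
Thus $0<\xi^+\le y_1^+$, and the region is invariant.

Since $B>0$ throughout, action 1 is agent 1's only greedy action, and $c(\theta^{(t)})\le p_1\le\sqrt{\delta v}$. The gradient tends to zero, so $u_2\to0$ and hence $v\to0$.\qed

\end{document}
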